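# Weighted Chernoff Information for Many Hypotheses: Three Rates of Convergence to the Zero-Rate Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the testing of $M$ hypotheses, each a freely designed sequence of transmission regimes, under a factorised context weight. The optimal loss exponent $E_M$ decreases to an averaged Bhattacharyya distance $E_\infty$. For the trivial weight this is the zero-rate theorem of Shannon, Gallager and Berlekamp (1967), whose proof leaves a remainder of order $(\ln\ln M)^{-1/2}$. For regular models satisfying Jelinek's concavity condition, we prove that there are exactly three rates,
$$E_M-E_\infty=M^{-1+o(1)},\qquad M^{-2/3+o(1)},\qquad\text{or}\qquad \Theta\big((\ln M)^{-2}\big),$$
and we give a single-letter criterion that decides between them. Without concavity, the same criterion separates polynomial from logarithmic convergence. Without either assumption, the remainder is $O(\ln\ln M/\ln M)$, which is optimal up to the factor $\ln\ln M$. All three rates occur for one Gaussian model under weights arbitrarily close to $1$.

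## 1. Introduction

Let $\mathcal A$ be a finite set of at least two transmission regimes, and let $p_a$, $a\in\mathcal A$, be probability densities on a measure space $(\mathcal X,\mu)$. Given words $\mathbf a_1,\dots,\mathbf a_M\in\mathcal A^n$, we consider the hypotheses
$$H_i:\quad X_1,\dots,X_n\ \text{are independent and}\ X_t\sim p_{\mathbf a_i(t)},\qquad 1\le i\le M.$$
A wrong decision costs $\varphi(x_1^n)=\prod_t\varphi(x_t)$, where $\varphi\ge0$ is the context weight. Optimising both the words and the decision rule gives the total loss
$$L^*_{n,M}=\min_{\mathbf a_1,\dots,\mathbf a_M}\ \inf_{\delta_n}\ \sum_{i=1}^M\mathbb E_i\big[\varphi(X_1^n)\mathbf 1\{\delta_n(X_1^n)\ne i\}\big]=\exp\{-nE_M+o(n)\}.$$

For fixed i.i.d. hypotheses, Kelbert and Kalimulina [1] proved that the loss exponent is the least pairwise weighted Chernoff information. They also showed that a weight can move the optimal Chernoff parameter away from $1/2$, even in a symmetric model. The Chernoff information then exceeds the Bhattacharyya distance. We ask how much of this excess a large family of hypotheses can retain for all its pairs at once.

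**Assumption 1.1 (Overlap and integrability).** For all $a,a'\in\mathcal A$, the set $\mathcal X_{aa'}=\{\varphi p_ap_{a'}>0\}$ has positive measure, and $\int_{\mathcal X_{aa'}}\varphi p_a\,(1+\ln^2(p_a/p_{a'}))\,\mathrm d\mu<\infty$.

This assumption is in force throughout. For $\varphi\equiv1$ and finite $\mathcal X$, it says that the channel has no positive zero-error capacity. The weighted Bhattacharyya distances are
$$d_\alpha(a,a')=-\ln\int_{\mathcal X_{aa'}}\varphi\,p_a^\alpha p_{a'}^{1-\alpha}\,\mathrm d\mu,\qquad\alpha\in[0,1].$$
They define a symmetric matrix $d=d_{1/2}$ and an antisymmetric *skewness matrix* $J=\partial_\alpha d_\alpha|_{\alpha=1/2}$. We regard matrices as bilinear forms on $\mathbb R^{\mathcal A}$ and write $\mathcal P$ for the set of probability vectors. Put
$$E_\infty=\max_{u\in\mathcal P}d(u,u),\qquad Z=\{u\in\mathcal P:\ d(u,u)=E_\infty\},\qquad \Delta_M=E_M-E_\infty .$$

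### 1.1. Main Result

The rate at which $\Delta_M$ vanishes is governed by the restriction of $J$ to the set $Z$ of optimal input laws. Define the *circulation* of a triangle with vertices $u_1,u_2,u_3$ as
$$J(u_1,u_2)+J(u_2,u_3)+J(u_3,u_1).$$
Every model has exactly one of the three types below. For regular concave models (Definition 2.3), Theorem 3.1 gives the rates in the last column.

| Type | Definition | $\Delta_M$ |
|---|---|---|
| I | $J(u,u')=0$ for every segment $[u,u']\subset Z$ | $M^{-1+o(1)}$ |
| II | not of type I, but every solid triangle in $Z$ has zero circulation | $M^{-2/3+o(1)}$ |
| III | some solid triangle in $Z$ has non-zero circulation | $\Theta((\ln M)^{-2})$ |

Equivalently, the largest number of hypotheses that can be distinguished with exponent $E_\infty+\varepsilon$ is $\varepsilon^{-1+o(1)}$, $\varepsilon^{-3/2+o(1)}$, or $\exp\Theta(\varepsilon^{-1/2})$.

### 1.2. Contributions

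To our knowledge, (N1)–(N3) are new even for $\varphi\equiv1$. Borrowed ingredients are listed under (A1)–(A2).

- **(N1)** The trichotomy above (Theorem 3.1).
- **(N2)** For every regular model, convergence is polynomial if and only if the type is not III. The order is exactly $1/M$ when the optimal input law is unique (Theorem 3.2(b),(c)).
- **(N3)** Every model has $\Delta_M=O(\ln\ln M/\ln M)$. For concave models the worst order is exactly $1/\ln M$ (Theorem 3.2(a)).
- **(N4)** An arbitrarily small change of context can produce any of the three types while leaving the matrix $d$ unchanged (Example 4.2).
- **(A1)** *(Framework.)* The weighted losses and their reduction to pairs come from [1]. The exponents $E_M$ and the expansion at $\alpha=1/2$ come from [2].
- **(A2)** *(Tools.)* We use positive definite kernels in the manner of [10], a classical band-limited function [11], Hoffman's error bound [13], and an energy increment as in [14]. The logarithm in our type III construction is that of the triangular projection [12].

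### 1.3. Related Work

Shannon, Gallager and Berlekamp [2] treated pairwise reversible channels, those with $J=0$, by Plotkin's averaging argument, which gives the order $1/M$. For general channels they extracted an ordered subcode of logarithmic size and halved it repeatedly. This yields $\Delta_M=O((\ln\ln M)^{-1/2})$. Later proofs follow Blinovsky in combining Ramsey's theorem with a lemma of Komlós [4]. They extend the limit formula to list and mismatched decoding [5, 6], but do not identify the rate. The concavity condition is due to Jelinek [3].

For adversarial channels, copositive matrices and the Fourier analysis of asymmetric joint types were used in [7, 8] to bound codes above the Plotkin point. The closest sharp result is that of Polyanskii and Zhang [9], who found the maximal size $\Theta(\varepsilon^{-3/2})$ of such codes for the Z-channel. Our type II construction and the slicing in Section 3.4 follow their ideas.

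### 1.4. Structure of the Paper

Section 2 reduces the problem to inequalities between finite matrices. Section 3 states and proves the main theorems. Section 4 gives examples, and Section 5 lists what remains open. The appendix proves the polynomial bound when $Z$ need not be convex.

## 2. Problem Set-Up and Weighted Divergences

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the model.

### 2.1. Context-Sensitive Losses and Arrays

By dominated convergence, $d_\alpha(a,a')$ is twice continuously differentiable on $[0,1]$. Its first two derivatives are minus the mean and minus the variance of $\ln(p_a/p_{a'})$ under the law proportional to $\varphi p_a^\alpha p_{a'}^{1-\alpha}$ on $\mathcal X_{aa'}$.

**Definition 2.1 (Arrays).** An *array* is a family $\xi_1,\dots,\xi_M$ of $\mathcal A$-valued random variables on a common probability space, which we may take to be finite. Its weighted Chernoff informations are $D_{ij}=\max_{\alpha\in[0,1]}\mathbb E\,d_\alpha(\xi_i,\xi_j)$.

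**Proposition 2.2 (Optimal exponent).** For fixed $M$, we have $L^*_{n,M}=\exp\{-nE_M+o(n)\}$, where $E_M$ is the maximum of $\min_{i\ne j}D_{ij}$ over all arrays.

*Proof.* Fix the words and view them as an array by choosing a uniformly random position. Let $p_{\mathbf a_i}$ be the product densities. As in [1, Section 4.5], the optimal loss lies between the maximum and the sum of the integrals $I_{ij}=\int\varphi\min(p_{\mathbf a_i},p_{\mathbf a_j})$, $i<j$.

Let $\alpha$ attain $D_{ij}$ and put $S=\ln(p_{\mathbf a_i}/p_{\mathbf a_j})$. Under the product of the normalised geometric mixtures,
$$I_{ij}=e^{-nD_{ij}}\,\mathbb E\min\{e^{(1-\alpha)S},e^{-\alpha S}\}.$$
Optimality gives $\mathbb ES=0$ if $0<\alpha<1$, $\mathbb ES\ge0$ if $\alpha=0$, and $\mathbb ES\le0$ if $\alpha=1$. In each case the minimum lies between $e^{-|S-\mathbb ES|}$ and $1$. Since $\operatorname{Var}S\le Cn$, Jensen's inequality places its expectation in $[e^{-C\sqrt n},1]$. Finally, $D_{ij}$ is continuous in the joint law, and empirical laws become dense as $n\to\infty$. ∎

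### 2.2. Chernoff Information and Skewness

Put $B(a,a')=E_\infty-d(a,a')$. Then $B(u,u)\ge0$ on $\mathcal P$, with equality exactly on $Z$.

**Definition 2.3 (Regular and concave models).** The model is *regular* if $B(a,a)>0$ for all $a$ and, for $a\ne a'$, the ratio $p_a/p_{a'}$ is not almost everywhere constant on $\mathcal X_{aa'}$. It is *concave* if $u\mapsto d(u,u)$ is concave on $\mathcal P$.

For $\varphi\equiv1$, any family of distinct positive densities is regular, and the concave models are the non-negative definite channels of [3]. A model is concave whenever some law in $Z$ uses all regimes, by the second-order condition at an interior maximum.

For an array, write
$$b_{ij}=\mathbb E\,B(\xi_i,\xi_j),\qquad y_{ij}=\mathbb E\,J(\xi_i,\xi_j),\qquad q_{ij}=\mathbb P(\xi_i=\xi_j).$$

**Lemma 2.4 (Gain from skewness).** We have
$$-b_{ij}+c\,y_{ij}^2\le D_{ij}-E_\infty\le-b_{ij}+\tfrac12|y_{ij}|.\tag{1}$$
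If the model is regular and $D_{ij}\ge E_\infty$, then also $D_{ij}-E_\infty\le-b_{ij}+Cy_{ij}^2$.

*Proof.* The function $f(\alpha)=\mathbb Ed_\alpha(\xi_i,\xi_j)-E_\infty$ is concave, with $f(1/2)=-b_{ij}$ and $f'(1/2)=y_{ij}$. This gives the upper bound in (1). For the lower bound, choose a constant $V>2\max|J|$ with $f''\ge-V$, and evaluate $f$ at $1/2+y_{ij}/V$.

In a regular model, $f\le-\min_aB(a,a)+C(1-q_{ij})$. Hence $D_{ij}\ge E_\infty$ forces $1-q_{ij}\ge c$. For $a\ne a'$ the variances $-\partial_\alpha^2d_\alpha(a,a')$ are positive and continuous, so $f''\le-c$. The last claim follows. ∎

Multiplying all $d_\alpha$ by a positive constant multiplies $\Delta_M$ by that constant. In the proofs we therefore assume that $B$ and $J$ have operator norm at most $1$.

For $0<\varepsilon\le1$, call an array *$\varepsilon$-separated* if $D_{ij}\ge E_\infty+\varepsilon$ for all $i\ne j$. In a regular model such an array satisfies
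$$b_{ij}\le\Lambda y_{ij}^2-\varepsilon\qquad(i\ne j)\tag{2}$$
with a constant $\Lambda\ge1$.

Let $v_i\in\mathcal P$ be the random indicator vector of $\xi_i$. For random vectors put $\langle f,g\rangle=\mathbb E\,f\cdot g$, with norm $\|\cdot\|$. A symmetric matrix $H$ is *copositive* if $\sum\pi_i\pi_jH_{ij}\ge0$ for all $\pi\ge0$. The matrix $(b_{ij})$ is copositive, because
$$\sum_{i,j}\pi_i\pi_jb_{ij}=\mathbb E\,B\Big(\sum_i\pi_iv_i,\sum_j\pi_jv_j\Big).\tag{3}$$

**Lemma 2.5 (Exponential tilts).** If $H$ is copositive and $G$ is real and positive semidefinite, then $\sum H_{ij}e^{G_{ij}}\ge0$.

*Proof.* Let $(g_i)$ be a centred Gaussian vector with covariance $G$, and put $\pi_i=e^{g_i-G_{ii}/2}$. Then $\mathbb E\pi_i\pi_j=e^{G_{ij}}$. ∎

### 2.3. Geometry of the Optimal Input Laws

**Lemma 2.6 (Quadratic growth).** For $u\in\mathcal P$ and $a\in\mathcal A$,
$$\min\{u_a,(Bu)_a\}^2\le B(u,u),\qquad\operatorname{dist}(u,Z)^2\le C\,B(u,u).$$
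Consequently, if $r$ is an affine map vanishing on $Z$ and $r_i=r(v_i)$, then $(b_{ij}-c_0\langle r_i,r_j\rangle)$ is copositive for some $c_0>0$ independent of the array.

*Proof.* Put $\beta=B(u,u)$ and $m=\min\{u_a,(Bu)_a\}$. Subtracting $m$ from the coordinate $u_a$ leaves a non-negative vector. Hence $0\le\beta-2m(Bu)_a+m^2\le\beta-m^2$.

Let $F=\{a:u_a>(Bu)_a\}$. The equations $(Bv)_a=0$ for $a\in F$ and $v_a=0$ for $a\notin F$ cut out a polytope $Z_F\subset Z$ in $\mathcal P$. The vector $u$ violates each equation by at most $\sqrt\beta$. Hoffman's theorem [13] bounds the distance to a non-empty polyhedron by a constant times the largest violation of its constraints. If $Z_F$ is empty, compactness gives $\beta\ge c$ instead. There are finitely many sets $F$, so the second inequality follows. The last assertion follows from (3). ∎

**Lemma 2.7 (Skewness without circulation).** Let the type be I or II, and let $r$ be a linear map on $\mathbb R^{\mathcal A}$ with kernel $V$. Suppose that $Z$ contains a non-empty open subset of $\{v\in V:\sum_av_a=1\}$. Then there are linear maps $\lambda$ and $w$ such that
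$$J(v,v')=\lambda(v)-\lambda(v')+w(v)\cdot r(v')-w(v')\cdot r(v),\qquad v,v'\in\mathcal P.\tag{4}$$
For type I we may take $\lambda=0$.

*Proof.* Take $u$ in the open subset, and small $e,f\in V$ with zero coordinate sum. The triangle $(u,u+e,u+f)$ has circulation $J(e,f)$, which must therefore vanish. Thus the alternating form
$$J'(v,v')=J\Big(v-u\sum_a v_a,\ v'-u\sum_a v'_a\Big)$$
vanishes on $V\times V$. On $\mathcal P\times\mathcal P$ we have $J(v,v')=\lambda(v)-\lambda(v')+J'(v,v')$ with $\lambda(v)=J(v,u)$. For type I also $J(u,e)=0$, so we can instead take $J'=J$ and $\lambda=0$.

Let $Q$ be the orthogonal projection onto $V^\perp$. Then
$$J'(v,v')=J'(v-\tfrac12Qv,Qv')-J'(v'-\tfrac12Qv',Qv),$$
and $Q$ factors through $r$. ∎

## 3. Asymptotics of the Optimal Exponent

**Theorem 3.1 (Three rates).** Let the model be regular and concave, and let $\kappa>0$. For all sufficiently large $M$,
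$$\begin{aligned}
cM^{-1}&\le\Delta_M\le M^{-1+\kappa}&&\text{for type I},\\
cM^{-2/3}&\le\Delta_M\le M^{-2/3+\kappa}&&\text{for type II},\\
c(\ln M)^{-2}&\le\Delta_M\le C(\ln M)^{-2}&&\text{for type III}.
\end{aligned}$$
The lower bounds do not require concavity. For the first two upper bounds, convexity of $Z$ can replace it.

**Theorem 3.2 (General models).** The following hold for all sufficiently large $M$.

(a) Every model satisfies $0\le\Delta_M\le C\ln\ln M/\ln M$. Every concave model satisfies $\Delta_M\le C/\ln M$, and this order is attained by an unweighted concave model with five inputs.

(b) A regular model of type I or II satisfies $\Delta_M\le M^{-\gamma}$ for some $\gamma>0$. A regular model of type III satisfies $\Delta_M\ge c(\ln M)^{-2}$.

(c) If the model is regular and $Z$ is a single point, then $c/M\le\Delta_M\le C/M$.

The set $Z$ is a single point for Lebesgue-almost every symmetric matrix $d$. Indeed, $d\mapsto E_\infty$ is convex, hence differentiable almost everywhere, and each $uu^{\mathrm T}$ with $u\in Z$ is a subgradient. Regularity cannot be omitted from (c), since for the Z-channel the result of [9] amounts to $\Delta_M=\Theta(M^{-2/3})$.

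### 3.1. Three Constructions

If $[u,u']\subset Z$, then $B(u,u')=0$, as one sees by expanding $B$ at the midpoint.

**Proposition 3.3 (Polynomial lower bounds).** For large $M$, every regular model has $\Delta_M\ge c/M$. If it is not of type I, then $\Delta_M\ge cM^{-2/3}$.

*Proof.* For $u\in Z$, divide $[0,1]$ into intervals of lengths $u_a$. With $U$ uniform on $[0,1]$, list the labels of the points $(j-U)/m$, $1\le j\le m$, in uniformly random order. This is an exchangeable array of size $m$ with marginals $u$. Its empirical law $\hat u$ has mean $u$ and satisfies $|\hat u_a-u_a|\le1/m$. Hence $\mathbb EB(\hat u,\hat u)\le C/m^2$, and
$$m(m-1)b_{12}=m^2\,\mathbb EB(\hat u,\hat u)-m\sum_au_aB(a,a)\le C-cm.$$
Thus $b_{ij}\le-c/m$ for $i\ne j$ and large $m$, and (1) proves the first claim.

Now let $[u,u']\subset Z$ with $J(u,u')\ne0$, and let $k=\lceil M^{1/3}\rceil$. Take $k$ independent arrays as above, each of size $k^2$, with marginals $u+(s/k)(u'-u)$ for $1\le s\le k$. Within one array, $b_{ij}\le-c/k^2$. Between two arrays, $b_{ij}=0$ and $|y_{ij}|\ge|J(u,u')|/k$. By (1), $\Delta_M\ge c/k^2$. ∎

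**Proposition 3.4 (Rotation around a triangle).** For type III and every $M\ge2$, there is an array with $b_{ij}=0$ and $|y_{ij}|\ge c/\ln M$ for all $i\ne j$.

*Proof.* Let $u_1,u_2,u_3$ span a triangle in $Z$ with circulation $\Gamma\ne0$. The curve
$$u(\theta)=\frac13\sum_{k=1}^3\big(1+\cos(\theta-2\pi k/3)\big)u_k=u_0+e\cos\theta+f\sin\theta$$
lies in the triangle, and $J(e,f)=\sqrt3\,\Gamma/18$.

Put $s(t)=\sum_{k=1}^{M-1}\sin kt$ on $[0,\pi]$. Since $|s(t)|\le\min(M,\pi/t)$, we have $\int_0^\pi|s|\le\pi(1+\ln M)$. Draw $t$ with density proportional to $|s|$, and set $\vartheta=t\operatorname{sgn}s(t)$. By orthogonality,
$$\mathbb E\sin k\vartheta=\frac{\pi/2}{\int_0^\pi|s|}\ge\frac1{2(1+\ln M)},\qquad1\le k<M.$$
Let $\Theta$ be an independent uniform angle. Given $(\Theta,\vartheta)$, draw the $\xi_i$ independently with laws $u(\Theta+i\vartheta)$. For $i\ne j$ we get $b_{ij}=0$ and $y_{ij}=J(e,f)\,\mathbb E\sin((j-i)\vartheta)$. ∎

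### 3.2. A Kernel That Removes Skewness

Plotkin's argument averages over all pairs and cannot control $|y_{ij}|$. We average instead against a kernel concentrated on pairs with $|y_{ij}|$ of order at most $1/T$. Its entries vary by a factor of only $e^{O(T)}$, so $T$ can be as large as a multiple of $\ln M$.

**Lemma 3.5 (Skewness filter).** For every array and $T\ge2$, there is a function $g$ with $cT^{-4}\le g\le1$ on $[-1,1]$ such that both matrices
$$K_{ij}=e^{4Tq_{ij}}g(y_{ij})\qquad\text{and}\qquad K_{ij}\,(3T^{-2}-y_{ij}^2)$$
are positive semidefinite. The constant $c$ is absolute.

*Proof.* For $t\in[T,2T]$ and $k=\pi/(2t)$, put $h_t(y)=\int_{-t}^t\cos(ks)e^{\mathrm isy}\,\mathrm ds$. This function is real, and
$$(k^2-y^2)h_t(y)=2k\cos ty.\tag{5}$$
Define $g=(16T^3)^{-1}\int_T^{2T}h_t^2\,\mathrm dt$. Since $|h_t|\le4T$, we have $g\le1$. For $|y|\le1$, (5) gives $|h_t(y)|\ge|\cos ty|/T$. Moreover, $\inf_z\int_1^2\cos^2(sz)\,\mathrm ds>0$. Hence $g\ge cT^{-4}$.

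By (5),
$$(3T^{-2}-y^2)h_t(y)^2=(3T^{-2}-k^2)h_t(y)^2+2k\cos(ty)h_t(y),$$
and $k^2<3T^{-2}$. Thus both $g(y)$ and $(3T^{-2}-y^2)g(y)$ are mixtures, with non-negative weights, of functions $e^{\mathrm isy}$ with $|s|\le4T$.

For such $s$, the Hermitian matrix $4T\,\mathrm{Id}+\mathrm isJ$ is positive semidefinite. Therefore so is $(4Tq_{ij}+\mathrm isy_{ij})$, and by the Schur product theorem so is its entrywise exponential. Integrating over $s$ proves the lemma. ∎

**Proposition 3.6 (Concave models).** Let the model be concave, and let an array satisfy (2) for some $\Lambda\ge1$ and $0<\varepsilon\le1$. Then $\ln M\le C\sqrt{\Lambda/\varepsilon}$ with an absolute constant $C$.

*Proof.* Fix $u\in Z$ and put $P_{ij}=\mathbb EB(v_i-u,v_j-u)$. By concavity, $P$ is positive semidefinite. Lemma 2.6 gives $Bu\ge0$, so $P_{ij}\le b_{ij}$.

Apply Lemma 3.5 with $T=\sqrt{6\Lambda/\varepsilon}$. It gives
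$$\sum_{i,j}K_{ij}\big(P_{ij}+\varepsilon/2-\Lambda y_{ij}^2\big)\ge0.$$
The bracket is at most $-\varepsilon/2$ off the diagonal, and at most $1+\varepsilon/2$ on it. Hence
$$c\,\varepsilon T^{-4}M^2\le\varepsilon\sum_{i,j}K_{ij}\le4\sum_iK_{ii}\le4Me^{4T}.$$
Since $1/\varepsilon\le T^2$, the claim follows. ∎

**Proposition 3.7 (Arbitrary models).** Let $0\le\tau\le1$, and let $(b_{ij}-\tau)$ be copositive. If $M\ge e^{16}$, then some pair $i\ne j$ satisfies
$$b_{ij}-|y_{ij}|\ge\tau-C\ln\ln M/\ln M.$$

*Proof.* Take $T=(\ln M)/8$ and put $\Xi(s)=\sum_{i,j}\exp\{4Tq_{ij}-s(b_{ij}-\tau)\}$. For $0\le s\le T$, the matrix $(4Tq_{ij}-sb_{ij})$ is positive semidefinite. Lemma 2.5 gives $\Xi'(s)\le0$, so $\Xi(T)\le\Xi(0)$.

Let $\mathbb E_K$ denote the average over pairs with weights proportional to $K_{ij}$. The bounds on $g$ give
$$\mathbb E_Ke^{-T(b_{ij}-\tau)}\le CT^4\,\Xi(T)/\Xi(0)\le CT^4.$$
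By Jensen's inequality, $\mathbb E_Kb_{ij}\ge\tau-\ln(CT^4)/T$. Lemma 3.5 also gives $\mathbb E_Ky_{ij}^2\le3/T^2$. Finally, $b_{ij}-|y_{ij}|$ is bounded, and the diagonal has weight at most $CT^4e^{4T}/M=CT^4M^{-1/2}$. ∎

### 3.3. The Exponents $1$ and $2/3$

For types I and II, each bilinear term in (4) contains a factor $r$ that is controlled by $B$. The next lemma shows that such terms cannot improve the exponent in Plotkin's bound. We write $\operatorname{avg}$ for a uniform average over indices or pairs of indices.

**Lemma 3.8 (Perturbed Plotkin bound).** Let $\Lambda\ge1$ and $0<\kappa,\varepsilon\le1$. Let $r_i,w_i$, $1\le i\le M$, lie in the unit ball of a Euclidean space, and put $s_{ij}=\langle w_i,r_j\rangle-\langle w_j,r_i\rangle$. If the matrix
$$\Lambda\big(s_{ij}^2+\mathbf 1\{i=j\}\big)-\langle r_i,r_j\rangle-\varepsilon\tag{6}$$
is copositive, then $M\le C(\Lambda,\kappa)\,\varepsilon^{-1-\kappa}$.

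*Proof.* Here $c$ and $C$ depend only on $\Lambda$ and $\kappa$. We use parameters $\zeta$ (small), $T$ (large) and $N$ (large), chosen in that order.

Append a coordinate $\sqrt\varepsilon$ to each $r_i$ and a zero to each $w_i$. This absorbs the last term of (6). For a non-empty index set $A$, put
$$r_A=\operatorname{avg}_{j\in A}r_j,\qquad\nu(A)=\|r_A\|^2\in[\varepsilon,2],\qquad\varrho(A)=\min_{w_0}\max_{i\in A}\|w_i-w_0\|^2\in[0,1].$$
Choose $A$ to maximise $|A|\,\nu(A)^{1+\kappa}e^{-N\varrho(A)}$, and write $m=|A|$ and $\nu=\nu(A)$. Comparison with the full index set gives $M\varepsilon^{1+\kappa}\le2e^Nm\nu$. It therefore suffices to reach a contradiction when $m\nu$ is large in terms of the parameters.

*Step 1: moments of $r_j$.* The function $\varrho$ is monotone under inclusion. By maximality, a subset $A'\subset A$ of size $\theta m$ has $\nu(A')\le\theta^{-1/(1+\kappa)}\nu$. For a unit vector $e$, the fraction of $j\in A$ with $\langle e,r_j\rangle>t\sqrt\nu$ is thus at most $t^{-2-2\kappa}$. Hence
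$$\operatorname{avg}_{j\in A}|\langle e,r_j\rangle|^{2+\kappa}\le C\nu^{1+\kappa/2}.\tag{7}$$
By (7) and the Cauchy–Schwarz inequality, the set $A_1=\{j\in A:\langle r_j,r_A\rangle\ge\nu/2\}$ has at least $cm$ elements. Each of its non-empty subsets $A'$ has $\nu(A')\ge\nu/4$. From now on, unspecified averages are over $A_1$, where (7) remains valid with a larger constant.

*Step 2: the $w_i$ have no preferred direction.* Let $w_0$ attain $\varrho(A)$, so that $\|w_0\|\le2$, and put $\tilde w_i=w_i-w_0$. For a unit vector $e$ and $t>0$, let $A'=\{i\in A_1:\langle e,\tilde w_i\rangle\ge t\}$. If $A'$ is non-empty, the centre $w_0+te$ shows that $\varrho(A')\le\varrho(A)-t^2$. Maximality gives $|A'|\le16e^{-Nt^2}m$. Consequently, $\Sigma=\operatorname{avg}_i\tilde w_i\tilde w_i^{\mathrm T}$ satisfies
$$\operatorname{tr}\Sigma\le1,\qquad\|\Sigma\|\le C/N.$$

*Step 3: the terms $\langle\tilde w_i,r_j\rangle$ are small.* Put
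$$\sigma_j^2=\langle r_j,\Sigma r_j\rangle,\qquad\tau_j=\max(\sigma_j,\sqrt\nu),\qquad G_{ij}=\frac{\langle r_i,\Sigma r_j\rangle}{\tau_i\tau_j}.$$
The matrix $G$ is positive semidefinite, with $|G_{ij}|\le1$. By (7), $\operatorname{avg}_jr_jr_j^{\mathrm T}$ has norm at most $C\nu$. Hence $\operatorname{avg}G_{ij}^2\le C\operatorname{tr}\Sigma^2\le C/N$.

Lemma 2.5 applied to (6) yields
$$\operatorname{avg}\langle r_i,r_j\rangle e^{TG_{ij}}\le\Lambda\operatorname{avg}s_{ij}^2e^{TG_{ij}}+\Lambda e^T/|A_1|\le C\nu.\tag{8}$$
For the last inequality, use (7) and Hölder's inequality with exponents $1+\kappa/2$ and $p=1+2/\kappa$. Here $\operatorname{avg}e^{pTG_{ij}}\le1+e^{pT}\operatorname{avg}|G_{ij}|\le2$ when $N$ is large, and $e^T/|A_1|\le\nu$ when $m\nu$ is large. Thus the constant in (8) does not depend on $T$.

Expand the exponential on the left of (8). Every power of $G_{ij}$ contributes a non-negative amount, by the Schur product theorem. With $S=\operatorname{avg}_jr_jr_j^{\mathrm T}/\tau_j$, the linear term is
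$$T\operatorname{tr}(S^2\Sigma)\ge T(\operatorname{tr}S\Sigma)^2=T\big(\operatorname{avg}_j\sigma_j^2/\tau_j\big)^2.$$
So $\operatorname{avg}_j\sigma_j^2/\tau_j\le C\sqrt{\nu/T}$. For large $T$, Markov's inequality shows that at least half of the $j\in A_1$ have $\sigma_j^2\le C\nu/\sqrt T$.

*Step 4: contradiction.* By (7) and the pigeonhole principle, this half contains a set $A_2$ with $|A_2|\ge c\zeta m$ on which $\langle w_0,r_j\rangle$ varies by at most $\zeta\sqrt\nu$. Since
$$s_{ij}=\langle\tilde w_i,r_j\rangle-\langle\tilde w_j,r_i\rangle+\langle w_0,r_j-r_i\rangle,$$
averaging (6) over $A_2\times A_2$ gives
$$\frac\nu4\le\nu(A_2)\le C\nu\Big(\frac1{\zeta\sqrt T}+\zeta^2+\frac1{\zeta m\nu}\Big).$$
This is impossible when $\zeta$ is small and $T$ and $m\nu$ are large. ∎

**Proposition 3.9 (Convex optimal sets).** Let the model be regular, let $Z$ be convex, and let $0<\kappa\le1$. An $\varepsilon$-separated array has $M\le C_\kappa\varepsilon^{-1-\kappa}$ for type I, and $M\le C_\kappa\varepsilon^{-3/2-\kappa}$ for type II.

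*Proof.* Apply Lemma 2.7 with $r$ the orthogonal projection onto $(\operatorname{span}Z)^\perp$. Put $r_i=r(v_i)$, $w_i=w(v_i)$ and $\lambda_i=\mathbb E\lambda(v_i)$. Then $y_{ij}=\lambda_i-\lambda_j+s_{ij}$.

Divide the indices into classes on which $\lambda_i$ varies by at most $\sqrt{\varepsilon/(4\Lambda)}$. One class suffices for type I, and $C/\sqrt\varepsilon$ classes suffice for type II. Within a class, (2) gives
$$b_{ij}\le2\Lambda s_{ij}^2+2\cdot\mathbf 1\{i=j\}-\varepsilon/2.$$
By Lemma 2.6, $(b_{ij}-c_0\langle r_i,r_j\rangle)$ is copositive, and we may assume $c_0\le1/2$. After rescaling $w$ and enlarging $\Lambda$, Lemma 3.8 applies to each class. ∎

### 3.4. A Unique Optimal Input Law

**Proposition 3.10 (Exact order $1/M$).** If the model is regular and $Z=\{u\}$, then an $\varepsilon$-separated array has $M\le C/\varepsilon$.

*Proof.* Put $r_i=v_i-u$, $R_{ij}=\langle r_i,r_j\rangle$ and $\lambda_i=\langle r_i,Ju\rangle$. Then $\|r_i\|^2\le2$ and
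$$y_{ij}=\langle r_i,Jr_j\rangle+\lambda_i-\lambda_j.$$
Choose $c_0\le1$ as in Lemma 2.6, and let $t=2e^2\Lambda/c_0$.

Fix $i$ and a sign, and consider the set $\{j:\pm R_{ij}>1/t\}$. Every convex combination of the corresponding $r_j$ has norm at least $1/(\sqrt2\,t)$. So $(b_{jk}-c_0/(2t^2))$ is copositive on this set. Since $b_{jk}<|y_{jk}|$ for $j\ne k$ by (1), Proposition 3.7 bounds the size of the set by a constant. Greedy selection now leaves $cM$ indices with $|R_{ij}|\le1/t$ for all $i\ne j$ among them.

Fix a small $\zeta>0$ and put $\ell_k=\zeta\sqrt\varepsilon(1+\zeta)^k$, $k\ge0$. Divide the remaining indices into the class $\{|\lambda_i|\le\ell_0\}$, of level $\ell=0$, and the classes $\{\pm\lambda_i\in(\ell_k,\ell_{k+1}]\}$, of level $\ell=\ell_k$. On a class of size $m$ and level $\ell$,
$$\sum R_{ij}\ge\Big(\sum\lambda_i\Big)^2\ge\ell^2m^2,\qquad\sum y_{ij}^2\le2\sum R_{ij}^2+8\zeta^2(\ell^2+\varepsilon)m^2.\tag{9}$$
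The second inequality uses $\operatorname{tr}(SJSJ^{\mathrm T})\le\operatorname{tr}S^2$ for the operator $S=\sum_i r_i\otimes r_i$.

For $i\ne j$, we have $b_{ij}e^{tR_{ij}}\le e\Lambda y_{ij}^2-\varepsilon/e$ and $R_{ij}e^{tR_{ij}}\ge R_{ij}+tR_{ij}^2/e$. Lemma 2.5 therefore gives
$$0\le\sum(b_{ij}-c_0R_{ij})e^{tR_{ij}}\le e\Lambda\sum y_{ij}^2-\frac{\varepsilon m^2}e-c_0\sum R_{ij}-2e\Lambda\sum R_{ij}^2+Cm.$$
After inserting (9), the terms $\sum R_{ij}^2$ cancel. For small $\zeta$ we obtain $m\le C/(\varepsilon+\ell^2)$. The sum of these bounds over all classes is at most $C/\varepsilon$. ∎

### 3.5. Proofs of the Main Theorems

*Proof of Theorem 3.2.* Independent variables with a common law in $Z$ show that $\Delta_M\ge0$. Proposition 3.7 with $\tau=0$, together with (1), gives the general upper bound in (a). In particular, for large $M$, either $\Delta_M=0$ or an optimal array is $\varepsilon$-separated with $\varepsilon=\Delta_M$.

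By (1), such an array has $b_{ij}\le|y_{ij}|/2-\varepsilon\le y_{ij}^2/\varepsilon-\varepsilon/2$ for $i\ne j$. In a concave model, Proposition 3.6 then gives $\ln M\le C/\varepsilon$. Example 4.3 attains this order.

Part (b) follows from Proposition A.1, Proposition 3.4 and (1). Part (c) follows from Propositions 3.3 and 3.10. ∎

*Proof of Theorem 3.1.* The lower bounds follow from Propositions 3.3 and 3.4 and from (1). Concavity makes $Z$ convex, so Proposition 3.9 gives the upper bounds for types I and II. For type III, apply Proposition 3.6 to (2). ∎

## 4. Examples and Applications

### 4.1. Gaussian Models

Let $p_a$ be the density of $\mathcal N(m_a,\mathrm{Id})$, with distinct means. Let $\Phi$ be the convolution of $\varphi$ with the standard Gaussian density. Completing the square gives
$$d_\alpha(a,a')=\tfrac12\alpha(1-\alpha)|m_a-m_{a'}|^2-\ln\Phi\big(\alpha m_a+(1-\alpha)m_{a'}\big).\tag{10}$$

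**Example 4.1 (Exponential weight).** Take $\varphi(x)=e^{\gamma\cdot x}$, as in [1], and write $m_u=\sum_au_am_a$. Then $d(u,u)$ is an affine function of $u$ minus $|m_u|^2/4$. So the model is concave, and $m_u$ is constant on $Z$. Since $J(u,u')=\gamma\cdot(m_{u'}-m_u)$, the model is of type I.

**Example 4.2 (One model, three types).** Let $\mathcal A=\mathbb Z_5$ and $m_a=(\cos\frac{2\pi a}5,\sin\frac{2\pi a}5)$. For $\varphi\equiv1$ we have
$$E_\infty=\tfrac14,\qquad B(a,a')=\tfrac14m_a\cdot m_{a'},\qquad J=0.$$
The model is regular, concave and of type I. The set $Z=\{u\in\mathcal P:m_u=0\}$ is a polygon around the uniform law. Its directions are spanned by $e_a=\cos\frac{4\pi a}5$ and $f_a=\sin\frac{4\pi a}5$.

The fifteen points $(m_a+m_{a'})/2$ are distinct. The Gaussian densities centred at these points and their first partial derivatives are linearly independent, so their Gram matrix is invertible. Hence their span contains a bounded function $\psi$ whose Gaussian convolution vanishes at all fifteen points and has any prescribed gradients there.

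By (10), for every antisymmetric matrix $J_0$ we can thus choose $\psi$ so that the weight $\varphi=1+t\psi$ leaves $d$ unchanged and gives $J=tJ_0$. For all small $t>0$ this weight is positive, and the model remains regular and concave.

- The choice $J_0(a,a')=e_a-e_{a'}$ gives type II.
- The choice $J_0(a,a')=\sin\frac{4\pi(a'-a)}5$ has $J_0(e,f)=25/4$ and gives type III.

An arbitrarily weak context can therefore raise the number of hypotheses distinguishable at exponent $1/4+\varepsilon$ from $\varepsilon^{-1+o(1)}$ to $\exp\Theta(\varepsilon^{-1/2})$. Moreover, $\int\varphi p_a=\Phi(m_a)=1$, so the functions $\varphi p_a$ form an unweighted channel with the same $d_\alpha$. All three types thus occur in the classical problem too.

### 4.2. A Channel with Remainder of Order $1/\ln M$

**Example 4.3.** Let $\mathcal A=\mathbb Z_5$ and $\varphi\equiv1$. Let $\mathcal X$ consist of the one- and two-element subsets of $\mathbb Z_5$. With $J_0(a,a')=\sin\frac{4\pi(a'-a)}5$, put
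$$p_a(\{a,a'\})=\exp\Big\{-4+4\cos\tfrac{2\pi(a'-a)}5-\tfrac12J_0(a,a')\Big\},\qquad a'\ne a.$$
Each of these four numbers is less than $1/4$. Give the remaining mass to $\{a\}$. Then
$$d_\alpha(a,a')=4-4\cos\tfrac{2\pi(a'-a)}5+(\alpha-\tfrac12)J_0(a,a').$$
The model is concave, has the same set $Z$ as Example 4.2, and is of type III. It is not regular, and the upper bound in (1) is an equality. Proposition 3.4 gives $\Delta_M\ge c/\ln M$, so $\Delta_M=\Theta(1/\ln M)$.

## 5. Conclusions

The advantage of the weighted Chernoff information over the Bhattacharyya distance disappears as the number of hypotheses grows. For regular concave models it does so at one of three rates, selected by the skewness matrix on the optimal input laws. For all regular models, non-zero circulation is exactly what prevents polynomial convergence. Setting $\varphi\equiv1$ gives the worst-case remainder in the Shannon–Gallager–Berlekamp theorem up to a factor $\ln\ln M$.

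### Open Problems

The following points are not settled here.

(a) *Non-concave models.* Can the factor $\ln\ln M$ be removed? Does every regular model of type III have $\Delta_M=O((\ln M)^{-2})$?

(b) *Non-convex optimal sets.* For types I and II we obtain only some polynomial rate. Do the exponents $1$ and $2/3$ persist?

(c) *Finer asymptotics.* Determine the factors $M^{o(1)}$ in Theorem 3.1, and classify the rates of non-regular models.

## Appendix A. Polynomial Convergence Without Convexity

**Proposition A.1.** In a regular model of type I or II, every $\varepsilon$-separated array has $M\le C\varepsilon^{-C}$.

*Proof.* The decomposition (4) is now only local, so we let it depend on the point $\omega$ of the probability space.

*Local decompositions.* Put $z(v)=(v,Bv)\in\mathbb R^{2|\mathcal A|}$. For $u\in Z$, Lemma 2.6 gives $z(u)\ge0$ and $u_a(Bu)_a=0$. Let $\mathcal S$ be the finite family of the sets $\{k:z_k(u)=0\}$, $u\in Z$. For $S\in\mathcal S$, let $r_S(v)$ be $z(v)$ with the coordinates outside $S$ replaced by zero.

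Suppose that $S$ comes from $u$, and let $v\in\ker r_S$ be close to $u$ with coordinate sum $1$. Then $v\ge0$ and $v_a(Bv)_a=0$ for all $a$, so $v\in Z$. Lemma 2.7 therefore provides maps $\lambda_S$ and $w_S$.

A *selection* is a map $\omega\mapsto S(\omega)\in\mathcal S$. It defines
$$r_i=r_S(v_i),\qquad w_i=w_S(v_i),\qquad\lambda_i=\mathbb E\lambda_S(v_i),\qquad\ell_i=\mathbb E\sum_kr_{i,k}.$$
We have $\|w_i\|_\infty\le C$ and
$$y_{ij}=\lambda_i-\lambda_j+\langle w_i,r_j\rangle-\langle w_j,r_i\rangle.\tag{11}$$
Write $\|f\|_1=\mathbb E\sum_k|f_k|$, and write $f_-$ for the negative part. For a non-empty index set $A$, let $v_A$ and $r_A$ be the averages over $A$, and put
$$\nu(A)=\varepsilon+\mathbb EB(v_A,v_A),\qquad U(A)=\sqrt\varepsilon+\|z(v_A)_-\|_1,$$
$$\eta(A)=\sqrt\varepsilon+\min_{\text{selections}}\ \max_{i,j\in A}\max\{\ell_i,|\lambda_i-\lambda_j|\}.$$
Both $U$ and $\eta$ take values in $[\sqrt\varepsilon,C]$, and $\eta$ is monotone under inclusion. By Lemma 2.6, $\|z(v_A)_-\|^2\le C\nu(A)$, so $U(A)\le C\sqrt{\nu(A)}$. Choosing $S(\omega)$ from a point of $Z$ nearest to $v_A(\omega)$ gives $\|r_A\|^2\le C\nu(A)$. We call this selection *adapted* to $A$. Averaging (2) shows that
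$$\nu(A)\le2\Lambda\operatorname{avg}_{A\times A}y_{ij}^2\qquad\text{if }|A|\ge4/\varepsilon.\tag{12}$$

Call a split of a set into two parts *balanced* if each part contains at least a third of it. Splitting the values of a real function $f$ at a median gives a balanced split $A',A''$ with
$$\operatorname{avg}|f-\operatorname{avg}f|\le2\,|\operatorname{avg}_{A'}f-\operatorname{avg}_{A''}f|.\tag{13}$$

*An extremal set.* We choose small parameters $\zeta$, $\sigma$ and $\kappa\le1/5$, in that order. The constants $c$ and $C$ below do not depend on them. Let $A$ maximise $|A|^\kappa U(A)/\eta(A)$. Then $M\le(C/\varepsilon)^{1/\kappa}|A|$.

Call a subset of $A$ *large* if it has at least $2^{-1/\kappa}|A|$ elements. It suffices to derive a contradiction from the assumption $2^{-1/\kappa}|A|\ge4/\varepsilon$. Every set constructed in Steps 2–4 has relative size bounded below in terms of $\zeta$ and $\sigma$, and so is large once $\kappa$ is small. Put $\delta=\max\{U(A),\eta(A)\}$.

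*Step 1: moment bounds.* By maximality, a subset $A'$ of relative size $\theta$ satisfies
$$U(A')\le\theta^{-\kappa}U(A).\tag{14}$$
For the selection attaining $\eta(A)$, it follows that
$$\|r_{A'}\|_1=\operatorname{avg}_{A'}\ell_i+2\|(r_{A'})_-\|_1\le3\delta\theta^{-\kappa}.$$
Let $\|w\|_\infty\le1$ and $t\ge6\delta$. In any large set, the fraction of $j$ with $\langle w,r_j\rangle>t$ is then at most $(6\delta/t)^{1/\kappa}\le(6\delta/t)^5$. By (11) and (12), every large $A'$ satisfies
$$\operatorname{avg}_{A'\times A'}y_{ij}^4\le C\delta^4,\qquad\nu(A')\le C\delta^2.\tag{15}$$

*Step 2: a lower bound for $U$ on subsets.* Put $g_i=\sqrt\varepsilon-\langle z(v_i),\mathbf 1\{z(v_A)<0\}\rangle$, with the indicator taken coordinatewise. Then $\operatorname{avg}_{A'}g_i\le U(A')$ for all $A'$, with equality for $A'=A$. Let $A_1=\{i\in A:g_i\ge U(A)/2\}$ have relative size $\theta$. By (14), $\theta^{1-\kappa}\ge1/2$, so $\theta\ge1/4$. Every non-empty $A'\subset A_1$ has $U(A')\ge U(A)/2$.

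*Step 3: reducing the skewness.* The function $h(t)=\sqrt{1+t^2}-t$ is convex, and $0\le h(t)\le1+2t_-$. By (14), the energy
$$\Psi(A')=\mathbb E\sum_kh\big(z_k(v_{A'})/\delta\big)$$
lies in $[0,C]$ on large sets. Starting from $A_1$, pass to a part of a balanced split whenever this raises $\Psi$ by more than $\sigma$. After at most $C/\sigma$ steps we reach a set $A_2$ where no such move is possible.

Use the selection adapted to $A_2$, and let $A',A''$ be a balanced split of $A_2$. For $k\in S(\omega)$, let $t,t',t''$ be the values of $z_k/\delta$ at $v_{A_2},v_{A'},v_{A''}$. Then $t$ is a convex combination of $t'$ and $t''$ with weights at least $1/3$, so
$$|t'|\le3(|t|+t'_-+t''_-).\tag{16}$$
With (15), this gives $\mathbb E\sum_{k\in S}(t^2+t'^2)\le C$.

The weighted mean of $\Psi(A')$ and $\Psi(A'')$ exceeds $\Psi(A_2)$ by at most $\sigma$. This excess is a weighted sum of Bregman divergences of $h$, so
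$$\mathbb E\sum_{k\in S}\big[h(t')-h(t)-h'(t)(t'-t)\big]\le3\sigma.$$
Let $N=\sigma^{-1/5}$. If $|t|,|t'|\le N$, the bracket is at least $(t'-t)^2/(6N^3)$. Otherwise $|t'-t|\le2(t^2+t'^2)/N$. Therefore
$$\|r_{A'}-r_{A_2}\|_1\le C\delta\big(\sqrt{N^3\sigma}+1/N\big)\le C\sigma^{1/5}\delta.$$
By (13), $\operatorname{avg}_{j\in A_2}|\langle w,r_j-r_{A_2}\rangle|\le C\sigma^{1/5}\delta$ whenever $\|w\|_\infty\le1$. With $f_i=\lambda_i+\langle w_i,r_{A_2}\rangle$, identity (11) gives
$$\operatorname{avg}_{A_2\times A_2}|y_{ij}-(f_i-f_j)|\le C\sigma^{1/5}\delta.$$
In particular $\operatorname{avg}|f_i-f_j|\le C\delta$, by (15). So $f$ varies by at most $\zeta\delta$ on some $A_3\subset A_2$ with $|A_3|\ge c\zeta|A_2|$. For small $\sigma$ we obtain $\operatorname{avg}_{A_3\times A_3}|y_{ij}|\le2\zeta\delta$.

Put $\delta'=\zeta^{1/3}\delta$. By (12), Hölder's inequality and (15), with averages over $A_3\times A_3$,
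$$\nu(A_3)\le2\Lambda\,(\operatorname{avg}|y_{ij}|)^{2/3}(\operatorname{avg}y_{ij}^4)^{1/3}\le C\delta'^2.$$

*Step 4: contradiction.* By Step 2, $U(A)\le2U(A_3)\le C\delta'$. Hence $U\le C\delta'$ on all large sets, by (14).

Use the selection adapted to $A_3$. Inequality (16), applied to a balanced split of $A_3$, gives $\|r_{A'}\|_1\le C\delta'$ for each part. By (13), $\operatorname{avg}_{j\in A_3}|\langle w,r_j\rangle|\le C\delta'$ whenever $\|w\|_\infty\le1$. Thus $\operatorname{avg}|\ell_j|\le C\delta'$ on $A_3$, and (11) gives $\operatorname{avg}|\lambda_i-\lambda_j|\le C\delta'$ there. Since also $\sqrt\varepsilon\le C\delta'$, Markov's inequality produces $A_4\subset A_3$ with $|A_4|\ge|A_3|/2$ and $\eta(A_4)\le C\delta'$.

For small $\zeta$ we have $U(A)<\delta$, so $\delta=\eta(A)$, and also $\eta(A_4)\le\eta(A)/8$. Moreover, $U(A_4)\ge U(A)/2$ and $|A_4|^\kappa\ge|A|^\kappa/2$. The maximised quantity is therefore at least twice as large at $A_4$ as at $A$, a contradiction. ∎

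## References

1. M. Kelbert and E. Yu. Kalimulina, Weighted Chernoff information and optimal loss exponent in context-sensitive hypothesis testing, *Entropy* 28(5) (2026), 536; arXiv:2603.08308.
2. C. E. Shannon, R. G. Gallager and E. R. Berlekamp, Lower bounds to error probability for coding on discrete memoryless channels. II, *Information and Control* 10 (1967), 522–552.
3. F. Jelinek, Evaluation of expurgated bound exponents, *IEEE Trans. Inform. Theory* 14 (1968), 501–505.
4. J. Komlós, A strange pigeon-hole principle, *Order* 7 (1990), 107–113.
5. M. Bondaschi and M. Dalai, A revisitation of low-rate bounds on the reliability function of discrete memoryless channels for list decoding, arXiv:1912.04411.
6. M. Bondaschi, A. Guillén i Fàbregas and M. Dalai, Mismatched decoding reliability function at zero rate, arXiv:2101.10238.
7. X. Wang, A. J. Budkuley, A. Bogdanov and S. Jaggi, When are large codes possible for AVCs?, *Proc. IEEE ISIT*, 2019.
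8. Y. Zhang, A. J. Budkuley and S. Jaggi, Generalized list decoding, arXiv:1909.04264.
9. N. Polyanskii and Y. Zhang, Codes for the Z-channel, arXiv:2105.01427.
10. P. Delsarte, J. M. Goethals and J. J. Seidel, Spherical codes and designs, *Geom. Dedicata* 6 (1977), 363–388.
11. H. Bohman, Approximate Fourier analysis of distribution functions, *Ark. Mat.* 4 (1961), 99–157.
12. S. Kwapień and A. Pełczyński, The main triangle projection in matrix spaces and its applications, *Studia Math.* 34 (1970), 43–68.
13. A. J. Hoffman, On approximate solutions of systems of linear inequalities, *J. Res. Nat. Bur. Standards* 49 (1952), 263–265.
14. A. Frieze and R. Kannan, Quick approximation to matrices and applications, *Combinatorica* 19 (1999), 175–220.
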